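# The Price of Dependence in Hub Selection: A $\sqrt{\log d}$ Law for False Discovery Rate Control with Gaussian Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The StarTrek filter of Zhang and Lu selects the hub nodes of a graphical model by applying the Benjamini–Hochberg procedure to p-values of Gaussian maxima. Its false discovery rate (FDR) guarantee assumes that the maxima at different nodes are weakly dependent. We determine the cost of dropping this assumption. On $d$ nodes, the nominal level must be divided by a factor of exact order $\sqrt{\log d}$. With this correction the filter controls the FDR for every graph and every covariance matrix. With any correction of smaller order its worst-case FDR tends to one, even when all quantiles are exact. The answer lies strictly between the constant that suffices for single Gaussian statistics and the factor $\log d$ of Benjamini and Yekutieli.

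The upper bound comes from a new maximal inequality for p-values of arbitrarily dependent Gaussian maxima. We also find the exact order for bipartite networks with any number $N\ge d$ of candidate edges per node, and we extend the guarantee to estimators calibrated by the multiplier bootstrap.

## 1. Introduction

Network data are often collected to find a few highly connected nodes, such as regulator genes or central brain regions. Zhang and Lu [17] formulated this as a multiple testing problem with one hypothesis for each of the $d$ nodes:
$$H_{0j}:\ \deg(j)<k\qquad\text{versus}\qquad H_{1j}:\ \deg(j)\ge k .$$
Their StarTrek filter computes a p-value for each node from maxima of edge statistics, and then runs the Benjamini–Hochberg (BH) procedure [1]. Their theory bounds the number of correlated pairs of edge statistics at different non-hub nodes. That condition involves the unknown graph. It can be avoided by the Benjamini–Yekutieli (BY) correction [2], which divides the level by about $\log d$, but their simulations show a loss of power.

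A recent theorem suggests that a constant correction might be enough. Wei [16] proved a dimension-free FDR bound for BH applied to arbitrarily correlated Gaussian statistics, and also to Wald statistics of overlapping groups. This leads to the question of this paper: *how large a correction does StarTrek need when nothing is assumed about the covariance of the edge statistics?*

The answer is $\sqrt{\log d}$. Let $p_1,\dots,p_d$ be exact p-values of the maximal absolute values of $d$ subvectors of a centered Gaussian vector, each of length at most $d$. We prove that
$$\mathbb P\Big(\sup_{d^{-2}\le\alpha\le1}\frac{\#\{j:p_j\le\alpha\}}{d\alpha}\ge\lambda\Big)\le\frac{C\sqrt{\log d}}{\lambda},\tag{1.1}$$
and that the order $\sqrt{\log d}$ is attained.

BH fails when null p-values form clusters whose size depends on how small the p-values are. A maximum can behave in this way, because different coordinates can be responsible for different parts of its tail. There are about $\log d$ relevant scales of p-values. We show that, roughly speaking, the responsible coordinates can change only once in every $\sqrt{\log d}$ scales.

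The paper makes three contributions. The first is (1.1), in a form that allows maxima of any length. The second is a matching construction, which shows that the dependence condition in the general theorem of [17] cannot be deleted. The third is a guarantee for the corrected filter with bootstrap quantiles and no dependence condition.

### 1.1. Related work

For arbitrary p-values the BY factor is sharp [8, 9]. The extremal examples have clusters of every size. Our construction imitates them as far as Gaussian maxima allow.

For single two-sided Gaussian statistics, Dobriban [4] showed that BH can exceed its level $q$, and Lei [11] showed that its FDR can be of order $q\sqrt{\log(1/q)}$. Wei [16] proved the upper bound $O(q\log(1/q))$ in every dimension. We borrow his scheme of following a smoothed exceedance count across scales until it crosses a threshold. His key step is that a symmetric convex set becomes less likely as one statistic grows. This is false for maxima, and Theorem 3.3 replaces it. Like Wei, we pass from a maximal inequality to the FDR by the argument of Su [14]. As far as we know, BY was the best bound available for general maxima.

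Our proof rescales the Föllmer drift [7] and applies convexity along the resulting segment. This idea is due to Eldan and Lee [6] and Lehec [10], who used it for the Gaussian case of Talagrand's convolution conjecture. We also use Ehrhard's inequality [5] and the facet argument of Nazarov [12], truncated as in Vijaykumar [15].

### 1.2. Outline

Section 2 describes the filter, and Section 3 states the probabilistic results. Section 4 gives the worst-case FDR in the Gaussian model. Section 5 treats general graphical models. All proofs are in the appendices.

### 1.3. Notations

We write $\|x\|_E=\max_{i\in E}|x_i|$, and $\gamma$ for the standard Gaussian measure on $\mathbb R^D$. The constants $c,C>0$ are absolute unless stated otherwise, and may change between occurrences. The standard normal density $\phi$ and tail $\bar\Phi$ satisfy, for $z,y\ge0$,
$$z\bar\Phi(z)\le\phi(z)\le(1+z)\bar\Phi(z),\qquad \bar\Phi(z+y)\le\bar\Phi(z)e^{-zy-y^2/2}.\tag{1.2}$$
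We also use $\bar\Phi(z)\ge e^{-2z^2}$ for $z\ge1$.

## 2. Methodology

Each node $j\in[d]$, where $d\ge3$, has a set $E_j$ of $N$ candidate edges. In an *undirected* network, $E_j$ consists of the pairs containing $j$, so $N=d-1$. In a *bipartite* network the sets $E_j$ are disjoint, and we allow any $N\ge d-1$.

Edge $i$ has weight $\Theta_i$. Put $A_j=\{i\in E_j:\Theta_i=0\}$ and fix $1\le k\le N$. Node $j$ is a hub if $N-|A_j|\ge k$. Let $\mathcal H_0$ be the set of non-hubs.

The edge statistics are $S=\sqrt n\,\widetilde\Theta$ for an estimator $\widetilde\Theta$. Until Section 5 we work in the Gaussian model
$$S=\sqrt n\,\Theta+Z,\qquad Z\sim\mathcal N(0,\Sigma),\tag{2.1}$$
where $\Sigma$ has positive diagonal and may be singular. Let $\bar F_E(t)=\mathbb P(\|Z\|_E>t)$.

### 2.1. StarTrek filter

Let $s_{j,1}\ge\dots\ge s_{j,N}$ be the sorted values $|S_i|$, $i\in E_j$, and put $E_{j,r}=\{i\in E_j:|S_i|\le s_{j,r}\}$. The p-value of node $j$ is
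$$\alpha_j=\max_{r\le k}\bar F_{E_{j,r}}(s_{j,r}).\tag{2.2}$$
At nominal level $q$, let $R$ be the largest $r\in\{0,\dots,d\}$ with $\#\{j:\alpha_j\le qr/d\}\ge r$. The filter selects the $R$ nodes with $\alpha_j\le qR/d$. The false discovery proportion (FDP) is the fraction of selected nodes that lie in $\mathcal H_0$, with $0/0=0$. The FDR is its expectation.

If $j\in\mathcal H_0$, then $\|S\|_{A_j}=s_{j,r}$ for some $r\le k$, and $E_{j,r}\supseteq A_j$. Hence, as observed in [17],
$$\alpha_j\ge p_j:=\bar F_{A_j}(\|Z\|_{A_j}),\qquad j\in\mathcal H_0.\tag{2.3}$$

## 3. Maximal inequalities for Gaussian maxima

For $L\ge1$ define
$$\kappa_N(L)=\min\Big\{L,\ \sqrt{L\log\big(e+\tfrac{\log N}{L}\big)}\Big\},\qquad \kappa=\kappa_N(\log d).$$
For undirected networks, $\kappa\asymp\sqrt{\log d}$.

**Theorem 3.1 (Maximal inequality).** *Let $Z$ be any centered Gaussian vector with positive variances. Take at most $d$ nonempty sets $A_j$, each of at most $N$ coordinates. Put $p_j=\bar F_{A_j}(\|Z\|_{A_j})$ and $\widehat F(\alpha)=d^{-1}\#\{j:p_j\le\alpha\}$. For all $L\ge1$ and $\lambda>0$,*
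$$\mathbb P\Big(\sup_{e^{-L}\le\alpha\le1}\frac{\widehat F(\alpha)}{\alpha}\ge\lambda\Big)\le\frac{C\kappa_N(L)}{\lambda}.$$

The proof compares consecutive scales of one maximum. Write this maximum as $f(x)=\max_{i\le N}|\langle a_i,x\rangle|$ on $(\mathbb R^D,\gamma)$, with $a_i\neq0$. For integers $\ell\ge0$ define quantiles $t_\ell\ge0$, gaps $g_\ell$ and ramps $\psi_\ell$ by
$$\gamma(f>t_\ell)=e^{-\ell},\qquad g_\ell=t_{\ell+1}-t_\ell,\qquad \psi_\ell=\min\Big\{1,\frac{(f-t_\ell)_+}{g_\ell}\Big\}.$$

**Lemma 3.2 (Growth of the gaps).** *There are numbers $v_2\le v_3\le\dots\le0$ such that*
$$g_m\le e^{v_{m+1}-v_\ell}g_\ell\quad(m\ge\ell\ge2),\qquad -v_\ell\le\log\Big(8+\frac{8\log N}{\ell}\Big).$$

**Theorem 3.3 (Comparison of consecutive scales).** *Let $\ell\ge3$ and $1\le w\le\sqrt\ell$ be integers, and put $\varepsilon=1/(2\ell)$. Let $\chi:\mathbb R^D\to[0,1]$ and $\Gamma\ge0$ be Borel functions with*
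$$\chi\big((1-\varepsilon)x+\varepsilon y\big)\ge\chi(x)-\Gamma(y)\qquad\text{for all }x,y.\tag{3.1}$$
*Then*
$$\int\big(e^\ell\psi_\ell-e^{\ell-1}\psi_{\ell-1}\big)\chi\,d\gamma\le\frac9w+2(v_{\ell+2w+1}-v_{\ell-1})+\int\Gamma\,d\gamma.$$

In the application, $\chi$ is a smoothed indicator that no crossing has occurred yet. Summed over $L$ scales, the first two terms contribute about $L/w+wV$, where $V$ is the total growth of $v_\ell$. The best choice of $w$ gives $\sqrt{LV}$.

The next result provides about $\kappa$ maxima, each of which dominates the sum of all the tails at its own threshold.

**Proposition 3.4.** *For all sufficiently large $d$ and all $N\ge d-1$, there are $K\ge c\kappa$ centered Gaussian vectors $G_1,\dots,G_K$ with unit variances and total length at most $N/4$ that have the following property. For each $\ell\le K$ there are a threshold $u_\ell$ and a number $\pi_\ell\in[d^{-1/10},d^{-1/20000}]$ with*
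$$\mathbb P(\|G_\ell\|_\infty>u_\ell)\ge\frac{\pi_\ell}2,\qquad 2\bar\Phi(u_\ell)+\sum_{r=1}^K\mathbb P(\|G_r\|_\infty>u_\ell)<63\,\pi_\ell .$$

## 4. Discovering hub nodes under arbitrary dependence

The results of this section concern model (2.1). They hold for both undirected and bipartite networks.

**Theorem 4.1 (FDP/FDR control).** *Let $1/d\le q<1$ and $x=\min\{1,q\kappa\}$. For every $k$, $\Theta$ and $\Sigma$,*
$$\mathbb P(\mathrm{FDP}\ge u)\le\frac{Cx}{u}\quad(0<u\le1),\qquad \mathrm{FDR}\le Cx\log\frac ex .$$

**Theorem 4.2 (Sharpness).** *Fix $k$. Let $d$ be large enough depending on $k$, let $d^{-c}\le q<1$, and let $m\in[0,\sqrt d]$ be a multiple of $k+1$. There are a correlation matrix $\Sigma$ and a graph with exactly $m$ hubs, in which every tested node has degree at most $k$, such that*
$$\mathbb P\big(\mathrm{FDP}\ge1-md^{-9/10}\big)\ge1-e^{-cq\kappa}$$
*whenever the nonzero entries of $\sqrt n\,\Theta$ are sufficiently large.*

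When there are no hubs the FDP is zero or one, so the two theorems combine as follows.

**Corollary 4.3.** *Fix $k$, and let $d\to\infty$ with $d^{-c}\le q<1$.*

1. *The worst-case FDR over graphs without hubs has exact order $\min\{1,q\kappa\}$.*
2. *The worst-case FDR over all graphs tends to zero if and only if $q\kappa\to0$. It tends to one if $q\kappa\to\infty$.*
3. *For a fixed target in $(0,1)$, the supremum of the nominal levels that meet it for all $\Theta$ and $\Sigma$ has exact order $1/\kappa$. The constants depend on the target.*

The correction is therefore of order $\sqrt{\log d}$ whenever $N$ is polynomial in $d$. The BY order $\log d$ is needed precisely when $\log\log N\gtrsim\log d$.

**Remark 4.4.** The example also applies to the bootstrap filter of [17]. In the undirected case take $m\asymp\sqrt d$ and $\Theta=I+\mathrm{Adj}/(2k)$, where $\mathrm{Adj}$ is the adjacency matrix. Let $\widetilde\Theta-\Theta$ be the mean of $n$ independent copies of $Z$. For fixed $d$, the bootstrap tails converge to $\bar F_E$ as $n\to\infty$, and the tail bounds used in Appendix A.2 are strict. So if $n$ grows fast enough with $d$, the FDR tends to one at every fixed $q$. This sequence satisfies all hypotheses of [17, Theorem 6.3] except the bound on the dependency set.

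## 5. The corrected filter for general graphical models

Consider an undirected network and a general estimator. In (2.2), replace $\bar F_E(t)$ by $\mathbb P_\xi(T_E^*>t)$. Here $T_E^*$ is a bootstrap statistic that is nondecreasing in $E$, and $\mathbb P_\xi$ is probability over independent standard normal multipliers $\xi_1,\dots,\xi_n$.

**Assumption 5.1.** The following hold as $n,d\to\infty$.

(i) There are i.i.d. centered vectors $Y^{(1)},\dots,Y^{(n)}$, indexed by edges, whose coordinates have variance at least $c_1$ and sub-exponential norm at most $C_1$. Put $\bar Y=n^{-1/2}\sum_mY^{(m)}$ and $\bar Y^\xi=n^{-1/2}\sum_m\xi_mY^{(m)}$. For every $E$,
$$\mathbb P\Big(\big|\|S-\sqrt n\Theta\|_E-\|\bar Y\|_E\big|>\zeta_1\Big)\le\zeta_2,\qquad \mathbb P\Big(\mathbb P_\xi\big(\big|T^*_E-\|\bar Y^\xi\|_E\big|>\zeta_1\big)>\zeta_2\Big)\le\zeta_2 .$$

(ii) At least $\rho d\ge1$ hubs have $k$ edges with $\sqrt n|\Theta_i|\ge C_2\sqrt{\log d}$, where $C_2$ is large enough depending on $C_1$.

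(iii) $(\log d)^{16}/(n\rho^6)+\zeta_1\sqrt{\log d}+d^2\zeta_2\to0$.

Conditions (i) and (ii) are the approximation and signal conditions of [17, Section 6], and (iii) follows from the scaling condition there. Nothing is assumed about correlations, sparsity or connectivity.

**Theorem 5.2 (FDR control).** *Under Assumption 5.1, fix $q_0\in(0,1)$ and run the filter at level $q=q_0/\sqrt{\log d}$. Then*
$$\limsup\mathrm{FDR}\le Cq_0\log(e/q_0),$$
*where $C$ depends only on $c_1$ and $C_1$.*

## 6. Discussions

Wald statistics and maximum statistics behave differently under BH. For the former the worst-case FDR is small at small levels in every dimension [16]. For the latter it tends to one at every fixed level.

Our results concern orders of magnitude. The constants are not optimized, and the construction needs very large $d$. It also uses strong correlations among the edges at one node, so it does not assert a failure in a well-conditioned Gaussian graphical model.

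Two questions remain. We do not know whether the factor $\log(e/x)$ in Theorem 4.1 is needed as $x\to0$; this does not affect Corollary 4.3. We also do not determine the order for bipartite networks with $\log N=o(\log d)$.

## Appendix A. Proofs for FDR control

### A.1. Proof of Theorem 4.1

Apply Theorem 3.1 to the sets $A_j$, $j\in\mathcal H_0$, with $L=2\log d$. Note that $\kappa_N(L)\le2\kappa$. If $R\ge1$, then $\hat\alpha=qR/d\ge d^{-2}$, and (2.3) gives
$$\mathrm{FDP}\le\frac{d\widehat F(\hat\alpha)}{R}=q\,\frac{\widehat F(\hat\alpha)}{\hat\alpha}.$$
Taking $\lambda=u/q$ proves the first bound. Integrating $\min\{1,Cx/u\}$ over $u\in(0,1]$ proves the second. ∎

### A.2. Proof of Theorem 4.2

*The graph.* Choose $k\lfloor d/(2k)\rfloor$ nodes, which we call probes, and $m$ other nodes to be the hubs. In the undirected case, split the probes into cliques of size $k$ and the hubs into cliques of size $k+1$. Leave the remaining nodes isolated; there are at least $d/3$ of them. In the bipartite case, give each probe $k-1$ edges, each hub $k$ edges, and the other nodes none.

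For each probe, reserve $\lfloor N/4\rfloor$ absent edges. In the undirected case these are pairs joining the probe to isolated nodes. No edge is reserved twice.

*The noise.* Take the objects of Proposition 3.4 and set $b_\ell=\lceil63d\pi_\ell/q\rceil$. If $q\ge d^{-1/40000}$ and $d$ is large, then
$$d^{9/10}\le b_\ell\le\min\{d/10,\ 64d\pi_\ell/q\}.$$
For each $\ell\le K$, partition the probes into full blocks of size $b_\ell$ and at most one smaller block. There are at least $d/(4b_\ell)\ge q/(256\pi_\ell)$ full blocks.

Attach a copy of $G_\ell$ to each block of the $\ell$th partition, with all copies independent. Each probe lies in $K$ blocks, and we place the coordinates of their $K$ vectors on its reserved edges. Every other edge of the network receives one common $\mathcal N(0,1)$ variable, independent of the rest. This defines $Z$. By the union bound, every probe $j$ satisfies
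$$\bar F_{A_j}(u_\ell)<63\pi_\ell\le qb_\ell/d .\tag{A.1}$$

*The selections.* Say that a full block of the $\ell$th partition fires if its vector has sup-norm above $u_\ell$. By independence, some block fires with probability at least $1-e^{-qK/512}$.

Choose $t^*$ with $2N\bar\Phi(t^*)<q/d$. As the weights grow, the probability that every true edge has $|S_i|\ge t^*$ tends to one. Work on this event, and consider the $r$th term of (2.2) for a probe $j$. If $s_{j,r}\ge t^*$, the term is below $q/d$. Otherwise $r=k$ and $E_{j,k}=A_j$, so the term equals $p_j$. Thus $\alpha_j\le\max\{q/d,p_j\}$.

By (A.1), all $b_\ell$ probes of a firing block have $\alpha_j\le qb_\ell/d$, so they are all selected. Then $\mathrm{FDP}\ge1-m/b_\ell\ge1-md^{-9/10}$. Since $K\ge c\kappa$, the theorem follows after decreasing $c$. ∎

### A.3. Proof of Theorem 5.2

Constants in this proof may depend on $c_1$ and $C_1$. Put $a=q\rho$ and $\delta=(\log d)^{-1/2}$. Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma=\mathrm{Cov}(Y^{(1)})$, and write $\bar F_j=\bar F_{A_j}$.

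Let $\Delta$ be the largest absolute entry of $n^{-1}\sum_mY^{(m)}Y^{(m)\top}-\Sigma$. Nemirovski's inequality [13] gives
$$\mathbb E\Delta^2\le \frac{C\log d}{n}\,\mathbb E\|Y^{(1)}\|_\infty^4\le\frac{C(\log d)^5}n .$$
By (iii), $\Delta(\log d)^2=o_P(a)$ and $\zeta_2=o(a)$.

We use the smoothing theorem of Bentkus [3], as stated in [17, Lemma B.1]. For every $E$ and $t\ge0$ there is a smooth function $\varphi$ with
$$\mathbf 1\{\|x\|_E\ge t+\delta\}\le\varphi(x)\le\mathbf 1\{\|x\|_E>t\},\qquad \|\nabla^r\varphi\|_1\le C\delta^{-r}(\log d)^{r-1}\quad(1\le r\le3).\tag{A.2}$$
Here $\|\nabla^r\varphi\|_1$ is the supremum over $x$ of the sum of the absolute partial derivatives of order $r$.

*Step 1: the threshold is at least $a$.* By Bernstein's inequality and (i), $\|S-\sqrt n\Theta\|_\infty\le C\sqrt{\log d}$ with probability tending to one. Each hub in (ii) then has $s_{j,k}\ge\frac12C_2\sqrt{\log d}$. Also, with probability tending to one,
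$$\mathbb P_\xi(T^*_{E_j}>t)\le\zeta_2+2d\,\bar\Phi\big((t-\zeta_1)/C\big)\qquad\text{for all }j\text{ and all }t\ge\zeta_1.$$
For large $C_2$ these hubs therefore have $\alpha_j\le q/d$. Hence $\hat\alpha=qR/d\ge a$ with probability tending to one.

*Step 2: the bootstrap tails.* Slepian interpolation gives $|\mathbb E_\xi\varphi(\bar Y^\xi)-\mathbb E\varphi(Z)|\le\frac12\Delta\|\nabla^2\varphi\|_1$. By (A.2),
$$\mathbb P_\xi(\|\bar Y^\xi\|_E>t)\ge\bar F_E(t+\delta)-C\Delta(\log d)^2\qquad\text{for all }E\text{ and }t\ge0.$$
The argument for (2.3) gives $\alpha_j\ge\mathbb P_\xi(T^*_{A_j}>\|S\|_{A_j})$ for $j\in\mathcal H_0$. Combine these two bounds with (i), and use $2\zeta_1\le\delta$. With probability tending to one,
$$\alpha_j\ge\bar F_j(\|\bar Y\|_{A_j}+2\delta)-a\qquad\text{for all }j\in\mathcal H_0 .$$

Fix $u\in(0,1]$ and put $\lambda=u/(4q)$. Let $\mathcal D$ be the set of integer powers of two in $[a,4q]$, and put $t_{j,\beta}=\bar F_j^{-1}(\beta)$. For large $d$ we have $3\delta\le t_{j,\beta}\le C\sqrt{\log d}$.

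Suppose that the events above hold and $\mathrm{FDP}\ge u$. Choosing $\beta\in\mathcal D$ with $2\hat\alpha\le\beta<4\hat\alpha$ gives
$$\#\{j\in\mathcal H_0:\|\bar Y\|_{A_j}\ge t_{j,\beta}-2\delta\}\ge uR\ge\lambda\beta d.\tag{A.3}$$

*Step 3: Gaussian replacement.* Let $\varphi_{j,\beta}$ be given by (A.2) with $E=A_j$ and $t=t_{j,\beta}-3\delta$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals one on $[1,\infty)$. Set
$$\Psi=\theta\Big(\sum_{\beta\in\mathcal D}\theta\Big(\frac1{\lambda\beta d}\sum_{j\in\mathcal H_0}\varphi_{j,\beta}\Big)\Big).$$
Then (A.3) implies $\Psi(\bar Y)=1$. For large $d$ we have $\lambda\ge1$, and $\sum_\beta\beta^{-r}\le2a^{-r}$ for $r\ge1$. The chain rule therefore gives $\|\nabla^3\Psi\|_1\le Ca^{-3}\delta^{-3}(\log d)^2$. Lindeberg's replacement argument yields
$$|\mathbb E\Psi(\bar Y)-\mathbb E\Psi(Z)|\le\frac{\|\nabla^3\Psi\|_1}{6\sqrt n}\Big(\mathbb E\|Y^{(1)}\|_\infty^3+\mathbb E\|Z\|_\infty^3\Big)\le\frac{C(\log d)^8}{q_0^3\rho^3\sqrt n}\to0 .$$

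If $\Psi(Z)>0$, then for some $\beta$ at least $\lambda\beta d/2$ non-hubs have $\|Z\|_{A_j}>t_{j,\beta}-3\delta$. By Lemma B.2(b), these nodes have $p_j\le C\beta$. Since $a\ge d^{-2}$ for large $d$, Theorem 3.1 gives $\mathbb E\Psi(Z)\le C\sqrt{\log d}/\lambda$.

We conclude that $\limsup\mathbb P(\mathrm{FDP}\ge u)\le\min\{1,Cq_0/u\}$. Integrating over $u$ with the reverse Fatou lemma completes the proof. ∎

## Appendix B. Proofs of the maximal inequalities

### B.1. Proof of Theorem 3.1

Represent $Z$ as a linear function on $(\mathbb R^D,\gamma)$. Let $f_j$ be the $j$th maximum, with its objects $t_{j,\ell}$, $g_{j,\ell}$, $\psi_{j,\ell}$, $v_{j,\ell}$ from Section 3. Define
$$M_\ell=\frac{e^\ell}{d}\sum_j\psi_{j,\ell},\qquad\text{so that}\quad\int M_\ell\,d\gamma\le1 .$$
If $e^{-\ell-2}<\alpha\le e^{-\ell-1}$, then $\widehat F(\alpha)/\alpha\le e^2M_\ell$. If $\alpha>e^{-3}$, then $\widehat F(\alpha)/\alpha\le e^3$. Since $\kappa_N(L)\ge1$, it suffices to bound $\gamma(\max_{2\le\ell\le L}M_\ell\ge\lambda)$. Markov's inequality and a union bound give $L/\lambda$.

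For the other bound put $V_J=\log(8+8(\log N)/J)$. We claim that for every integer $J\ge2$,
$$\gamma\Big(\max_{J\le\ell<2J}M_\ell\ge\lambda\Big)\le\frac{C\sqrt{JV_J}}{\lambda}.\tag{B.1}$$
Since $V_J\le V_L+\log(L/J)$ for $J\le L$, summing (B.1) over the powers of two $J\le L$ gives $C\sqrt{LV_L}/\lambda$. This proves the theorem.

It remains to prove (B.1). Write $V=V_J$. If $V\ge J$, the union bound suffices, and if $\lambda\le\sqrt{JV}$, the claim is trivial. Otherwise put $w=\lfloor\sqrt{J/V}\rfloor\ge1$.

*Step 1: summation by parts.* Define
$$M^*_\ell=\min\Big\{\lambda,\max_{J\le i\le\ell}M_i\Big\},\qquad M^*_{J-1}=0,\qquad \chi_\ell=1-M^*_\ell/\lambda .$$
Whenever $M^*_\ell>M^*_{\ell-1}$, we have $M_\ell\ge M_\ell^*$. Therefore
$$\frac{(M^*_{2J-1})^2}{2\lambda}\le\sum_{\ell=J}^{2J-1}M_\ell(\chi_{\ell-1}-\chi_\ell)\le M_J+\sum_{\ell=J+1}^{2J-1}(M_\ell-M_{\ell-1})\chi_{\ell-1}.\tag{B.2}$$

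*Step 2: condition (3.1).* The function $(f_j-t_{j,i})_+$ is convex and nonnegative, and $\min\{1,\cdot\}$ is subadditive. So for $0\le\varepsilon\le1/J$,
$$\psi_{j,i}\big((1-\varepsilon)x+\varepsilon y\big)\le\psi_{j,i}(x)+\Gamma_{j,i}(y),\qquad \Gamma_{j,i}=\min\Big\{1,\frac{(f_j-t_{j,i})_+}{Jg_{j,i}}\Big\}.$$
Hence every $\chi_{\ell-1}$ in (B.2) satisfies (3.1) with
$$\Gamma=\frac1{\lambda d}\sum_j\sum_{i=J}^{2J-1}e^i\,\Gamma_{j,i}.$$

To integrate $\Gamma$, note that $(f_j-t_{j,i})_+\le\sum_{m\ge0}g_{j,i+m}\mathbf 1\{f_j>t_{j,i+m}\}$. Also $\min\{1,e^\omega/J\}\le e/J+\omega$ for $\omega\ge0$. With Lemma 3.2 these give
$$e^i\int\Gamma_{j,i}\,d\gamma\le\sum_{m\ge0}e^{-m}\min\Big\{1,\frac{g_{j,i+m}}{Jg_{j,i}}\Big\}\le\sum_{m\ge0}e^{-m}\Big(\frac eJ+v_{j,i+m+1}-v_{j,i}\Big).$$
For $i\ge J$ the sequence $v_{j,i}$ is nondecreasing and lies in $[-V,0]$. Thus
$$\sum_{i\ge J}(v_{j,i+r}-v_{j,i})\le rV\qquad(r\ge1).\tag{B.3}$$
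Summing over $i$ and $j$ yields $\int\Gamma\,d\gamma\le CV/\lambda$.

*Step 3: integration.* Integrate (B.2), apply Theorem 3.3 to each $f_j$, and use (B.3) with $r=2w+2$. We obtain
$$\frac\lambda2\,\gamma\Big(\max_{J\le\ell<2J}M_\ell\ge\lambda\Big)\le1+\frac{9J}w+4(w+1)V+\frac{CJV}\lambda\le C\sqrt{JV}.$$
This is (B.1). ∎

### B.2. Proof of Theorem 3.3

Apply Lemma B.1 below to $\Omega=\{f>t_\ell\}$, with $h=\ell$. Set
$$X^-=B+(1-\varepsilon)(X-B),\qquad X^+=B+(1+w\varepsilon)(X-B).$$
Then $X=(wX^-+X^+)/(w+1)$.

*Step 1: moving down one scale.* For $s=1-\varepsilon$ we have $s^2\ell=\ell-1+1/(4\ell)$. So for any Borel $\varphi$ with values in $[0,1]$, Lemma B.1 gives
$$e^{\ell-1}\int\varphi\,d\gamma\ge\mathbb E\big[\varphi(X^-)e^{-1/(4\ell)-\varepsilon|\eta|}\big]\ge\mathbb E\varphi(X^-)-\frac1{4\ell}-\frac1{\sqrt{2\ell}}\ge\mathbb E\varphi(X^-)-\frac1w .$$
Take $\varphi=\psi_{\ell-1}\chi$. Since $\psi_\ell$ vanishes off $\Omega$, we have $e^\ell\int\psi_\ell\chi\,d\gamma=\mathbb E[\psi_\ell(X)\chi(X)]$. Condition (3.1) gives $\chi(X^-)\ge\chi(X)-\Gamma(B)$, and $B\sim\gamma$. Therefore
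$$\int\big(e^\ell\psi_\ell-e^{\ell-1}\psi_{\ell-1}\big)\chi\,d\gamma\le\frac1w+\int\Gamma\,d\gamma+\mathbb E\Delta,\qquad \Delta:=\big(\psi_\ell(X)-\psi_{\ell-1}(X^-)\big)_+ .\tag{B.4}$$

*Step 2: a large drop at $X^-$ forces a large rise at $X^+$.* Let $t(\cdot)$ be the piecewise linear interpolation of $m\mapsto t_m$, and define $U$ by $f=t(U)$. Then $\psi_m=\min\{1,(U-m)_+\}$. Let $H(x)=-\log\gamma(f>f(x))$. Under $\gamma$ the variable $H$ is standard exponential, and $|U-H|\le1$.

Put $a=\ell+\psi_\ell(X)$, so that $f(X)\ge t(a)$. Suppose that $\Delta>0$. Then $\psi_{\ell-1}(X^-)<1$, and so
$$U(X^-)\le\ell-1+\psi_{\ell-1}(X^-)=a-1-\Delta .$$
The interval $[a-1-\Delta,a]$ lies in $[\ell-1,\ell+1]$. Let $g=\min\{g_{\ell-1},g_\ell\}$. Convexity of $f$ gives
$$f(X^+)\ge(w+1)f(X)-wf(X^-)\ge t(a)+w(1+\Delta)g .$$
Put $\omega=v_{\ell+2w+1}-v_{\ell-1}$. By Lemma 3.2, the slope of $t(\cdot)$ on $[a,a+2w]$ is at most $e^\omega g$. Since $\Delta\le1$, it follows that
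$$U(X^+)\ge a+w(1+\Delta)e^{-\omega}\ge\ell+w(1+\Delta-2\omega).$$
Whether or not $\Delta>0$, we conclude that
$$\Delta\le2\omega+\frac{(H(X^+)+1-\ell-w)_+}{w}.\tag{B.5}$$

*Step 3: a large rise is unlikely.* Let $s=1+w\varepsilon$ and $h'=s^2\ell\le\ell+w+\frac14$. The function $\varphi=e^{h'+(H-h')/2}\mathbf 1\{H>h'\}$ has integral $2$. Put $Q=H(X^+)-h'$ and $\zeta=s(s-1)\eta$. Lemma B.1 gives
$$\mathbb E\big[e^{Q/2+\zeta}\,\mathbf 1\{Q>0\}\big]\le2 .$$
Because $w\le\sqrt\ell$ and $\ell\ge3$, we have $\mathbb E|\zeta|\le s/\sqrt2\le1$. The inequality $Q/2\le e^{Q/2+\zeta}+|\zeta|$ now gives $\mathbb EQ_+\le6$. By (B.5), $\mathbb E\Delta\le2\omega+8/w$. Substituting this in (B.4) completes the proof. ∎

### B.3. Ancillary lemmas for Theorem 3.3

**Lemma B.1.** *Let $\Omega$ be a Borel set with $\gamma(\Omega)=e^{-h}>0$. On some probability space there are $X\sim\gamma(\cdot\mid\Omega)$, $B\sim\gamma$, and a real variable $\eta$ with $\mathbb E\eta^2\le2h$, such that for all $s>0$ and all Borel $\varphi\ge0$,*
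$$\int\varphi\,d\gamma\ge\mathbb E\Big[\varphi\big(B+s(X-B)\big)\,e^{-s^2h+s(s-1)\eta}\Big].$$

*Proof.* Let $(X_t)_{t\le1}$ be a standard Brownian motion in $\mathbb R^D$, and put $m(t,x)=\mathbb P(X_1\in\Omega\mid X_t=x)$. This function is smooth and positive for $t<1$. We work under the measure conditioned on $X_1\in\Omega$.

Let $u_t=\nabla\log m(t,X_t)$ be the Föllmer drift. By Girsanov's theorem, $B_t=X_t-\int_0^tu_r\,dr$ is a Brownian motion on $[0,1)$. By Itô's formula,
$$h+\log m(t,X_t)=\int_0^tu_r\cdot dB_r+\frac12\int_0^t|u_r|^2dr .$$
The left side is at most $h$. Localization and monotone convergence show that $I=\int_0^1|u_r|^2dr$ has mean at most $2h$. So $B=\lim_{t\to1}B_t$ and $\eta=\int_0^1u_r\cdot dB_r$ exist, with $B\sim\gamma$ and $\mathbb E\eta^2\le2h$.

Put $X=X_1$, so that $X-B=\int_0^1u_r\,dr$. Martingale convergence gives $m(t,X_t)\to1$ almost surely on $\{X_1\in\Omega\}$. Hence $I/2=h-\eta$.

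Let $u^{(M)}$ be $u$, set to zero once $\int_0^t|u_r|^2dr$ reaches $M$. Girsanov's theorem applies to the drift $su^{(M)}$ and gives
$$\int\varphi\,d\gamma=\mathbb E\Big[\varphi\Big(B+s\int_0^1u^{(M)}dr\Big)\exp\Big(-s\int_0^1u^{(M)}\cdot dB-\frac{s^2}2\int_0^1|u^{(M)}|^2dr\Big)\Big].$$
Restrict the expectation to $\{I<M\}$ and let $M\to\infty$. The exponent becomes $-s\eta-s^2I/2=-s^2h+s(s-1)\eta$. ∎

**Lemma B.2.** *Let $f$ be as in Section 3, with tail $\bar F$ and density $F'$. The following hold for almost every $t>0$.*

*(a) For every $y\ge1$, $\;tF'(t)\le y(1+y)\bar F(t)+2Ny\phi(y)$.*

*(b) If all $|a_i|\ge\sigma$, then $F'(t)\le\sigma^{-1}(1+t/\sigma)\bar F(t)$.*

*Proof.* Write $f(x)=\max_b\langle b,x\rangle$, where $b$ ranges over the at most $2N$ distinct vectors $\pm a_i$. The maximizer is almost surely unique. Put $r_b=t/|b|$, and let $P_b$ be the conditional probability that $f=t$ given $\langle b,x\rangle=t$. Then
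$$tF'(t)=\sum_br_b\phi(r_b)P_b .$$

The set $\{x+sb:\ f(x)=\langle b,x\rangle=t,\ s>0\}$ lies in $\{f>t\}$ and has measure $\bar\Phi(r_b)P_b$. These sets are disjoint. Indeed, $x$ is the nearest point of $\{f\le t\}$ to $x+sb$. This determines the direction of $b$, and $\langle b,x\rangle=t$ then determines its length. Hence $\sum_b\bar\Phi(r_b)P_b\le\bar F(t)$.

Part (b) follows from $\phi(r)\le(1+r)\bar\Phi(r)$. For (a), use this inequality when $r_b\le y$, and use $r_b\phi(r_b)\le y\phi(y)$ otherwise. ∎

*Proof of Lemma 3.2.* Rescaling $f$ does not change ratios of gaps, so assume $\max_i|a_i|=1$. Ehrhard's inequality [5] states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Applied to the sets $\{f\le t\}$, it shows that $\tau(z)=\bar F^{-1}(\bar\Phi(z))$ is convex.

From $\bar\Phi\le\bar F\le2N\bar\Phi$ and (1.2),
$$z\le\tau(z)\le\sqrt{z^2+2\log(2N)}\qquad(z\ge0).$$
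By convexity, the right derivative $\tau'$ is at most one.

Let $z(h)=\bar\Phi^{-1}(e^{-h})$. This function is concave because $\bar\Phi$ is log-concave. Put $v_\ell=\log\tau'(z(\ell))$. Then
$$e^{v_\ell}\le\frac{g_\ell}{z(\ell+1)-z(\ell)}\le e^{v_{\ell+1}},$$
and the denominator is nonincreasing in $\ell$. This proves the bound on $g_m$.

For $h\ge2$ write $z=z(h)$ and $t=\tau(z)$. Then $z\ge1$ and $z^2\ge h/2$. Lemma B.2(a) with $y^2=2(h+\log N)$ gives $tF'(t)\le2y^2e^{-h}$. For almost every $h\ge2$, therefore,
$$\tau'(z)=\frac{\phi(z)}{F'(t)}\ge\frac{zt}{2y^2}\ge\frac{h}{8(h+\log N)} .$$
Right-continuity extends this to every $h\ge2$, which proves the bound on $-v_\ell$. ∎

### B.4. Proof of Proposition 3.4

*One equicorrelated vector.* Let $0<\sigma<1$, $\bar\sigma=\sqrt{1-\sigma^2}$ and $a>0$. Let $G$ have $\lceil1/\bar\Phi(a)\rceil$ coordinates $\sigma W+\bar\sigma\xi_i$, where $W$ and the $\xi_i$ are independent standard normals. We claim that
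$$\tfrac12\bar\Phi(z)\le\mathbb P(\|G\|_\infty>\bar\sigma a+\sigma z)\le10\,\bar\Phi(z)\qquad\text{for }1\le z\le\sigma a/2 .\tag{B.6}$$
The lower bound follows from the event $\{W>z,\ \max_i\xi_i>a\}$.

For the upper bound, condition on $W=z-y$ with $y>0$. By the union bound and (1.2), the one-sided maximum exceeds the threshold with probability at most $2e^{-\sigma ay}$. Also $\phi(z-y)\le\phi(z)e^{zy}$. Counting both signs, the probability in (B.6) is at most
$$2\bar\Phi(z)+\frac{4\phi(z)}{\sigma a-z}\le2\bar\Phi(z)+\frac{4\phi(z)}z\le10\,\bar\Phi(z).$$

Thus, up to constant factors in the tail, the quantile of $\|G\|_\infty$ is linear in $z$. We choose these lines to be tangents of one convex curve.

*The parameters.* Put
$$z_0=\frac{\sqrt{\log d}}{100},\qquad V=\min\Big\{\frac{z_0^2}4,\ 1+\frac12\log\frac{\log(N+1)}{\log d}\Big\},\qquad K=\lfloor z_0\sqrt V\rfloor .$$
For large $d$ we have $1\le V\le K\le z_0^2/2$ and $K\ge c\kappa$. Let
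$$\tau(z)=13z_0e^V+\frac{z_0}{2V}\exp\Big(\frac{V(z-2z_0)}{z_0}\Big).$$
For $1\le\ell\le K$ define
$$z_\ell=z_0\Big(1+\frac\ell K\Big),\quad u_\ell=\tau(z_\ell),\quad\sigma_\ell=\tau'(z_\ell),\quad a_\ell=\frac{u_\ell-\sigma_\ell z_\ell}{\bar\sigma_\ell},\quad\pi_\ell=\bar\Phi(z_\ell).$$
Let $G_\ell$ be the vector above with parameters $(\sigma_\ell,a_\ell)$.

We have $e^{-V}/2\le\sigma_\ell\le1/2$ and $12z_0e^V\le a_\ell\le16z_0e^V$. Hence $\sigma_\ell a_\ell\ge6z_0$, and (B.6) holds for every $G_\ell$ when $1\le z\le3z_0$.

The length of $G_\ell$ is at most $e^{a_\ell^2}\le(N+1)^{1/5}$, so the total length is at most $N/4$ for large $d$. Also $e^{-8z_0^2}\le\pi_\ell\le e^{-z_0^2/2}$, which gives the stated range of $\pi_\ell$. The lower bound on the tail of $G_\ell$ is (B.6) at $z=z_\ell$.

*The other vectors at threshold $u_\ell$.* Put $x=V(\ell-r)/K$. The definitions give
$$\frac{u_\ell-\bar\sigma_ra_r}{\sigma_r}=z_\ell+\frac{z_0}V(e^x-1-x).$$
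Since $V\le K$,
$$e^x-1-x\ge\tfrac13\min\{x^2,|x|\}\ge\frac{V^2}{3K^2}|\ell-r| .$$
As $K^2\le z_0^2V$, it follows that $u_\ell\ge\bar\sigma_ra_r+\sigma_rz$ for $z=z_\ell+|\ell-r|/(3z_0)$. This value of $z$ is at most $3z_0$. By (B.6) and (1.2),
$$\sum_{r=1}^K\mathbb P(\|G_r\|_\infty>u_\ell)\le10\pi_\ell\sum_{r}e^{-|\ell-r|/3}\le10\coth(1/6)\,\pi_\ell<61\pi_\ell .$$
Finally $u_\ell\ge z_\ell$, so $2\bar\Phi(u_\ell)\le2\pi_\ell$. ∎
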